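# A Short Proof that Copyless Nondeterministic Streaming Transducers Capture MSO Relations on Infinite Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dave, Dohmen, Krishna, and Trivedi proved that, on infinite input strings, nondeterministic monadic second-order (MSO) transducers define the same relations as nondeterministic streaming string transducers with copyless updates. Their proof reduces the statement to its deterministic counterpart, where most of the work lies. We give a short proof whose only external ingredient is Büchi's theorem. It has two lemmas. The output of a sequence of updates is MSO-definable in that sequence, and every output of an MSO transducer can be assembled by some sequence of updates on a fixed set of variables. One MSO sentence then says that a guessed sequence assembles a correct output, and a Büchi automaton for that sentence is the required transducer. Both translations are effective, and the proof covers Büchi and Muller acceptance.

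## 1 Introduction

Regular model checking [7] represents the configurations of a system by strings and its steps by a transducer. To widen the class of systems that can be modeled, Dave, Dohmen, Krishna, and Trivedi [10] allow any MSO-definable relation on infinite strings as a step. Their main theorem matches these relations with a machine model. This paper gives a simpler proof of that theorem.

**Regular Relations.** An MSO transducer, in the sense of Courcelle [9], uses formulae to describe its output inside finitely many copies of its input. On finite strings, deterministic MSO transducers are equivalent to deterministic two-way transducers, by Engelfriet and Hoogeboom [11]. Alur and Černý [1] showed that they are also equivalent to copyless streaming string transducers (SSTs), which read the input once and build the output in string variables. Alur and Deshmukh [2] proved the nondeterministic version of the latter result.

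**Regular Relations over Infinite Strings.** Alur, Filiot, and Trivedi [4] extended the deterministic equivalence to infinite strings, passing through two-way transducers with look-ahead. Alur, Durand-Gasselin, and Trivedi [3] gave a more direct logical reduction. Filiot, Krishna, and Trivedi [12] simplified that method in their work on first-order transformations of finite strings, where logical types identify the stored pieces of output.

The proof in [10] factors each nondeterministic model into a relabeling followed by a deterministic transducer, and then applies [4]. It also uses closure of MSO transductions under composition.

**Example 1.** Consider the transformation that replaces each block $s$ terminated by a separator $\#$ with the reverse of $s$ followed by $s$. It maps $ab\#\cdots$ to $baab\#\cdots$. With output variable $f$ and one more variable $v$, the first three steps can be
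$$v:=aa;\qquad (f,v):=(f\,b\,v\,b,\ \varepsilon);\qquad f:=f\#.$$
After each step, the variables hold the maximal pieces of output that come from the input read so far. Such updates are easy to find when the whole output is known. A nondeterministic machine can guess them, provided that it can check the guess.

**Contributions and Outline.** We prove both inclusions of [10, Theorem 1] from Büchi's theorem. The formulae that translate machines into logic also serve to check the guess in the opposite translation. It therefore suffices to show that suitable updates *exist*. We never compute them or define the stored pieces in logic. The proof needs no two-way machines, look-ahead, logical types, determinization, elimination of copying, or closure under composition.

The ingredients have precedents on finite strings.

- Keeping one variable per maximal piece of output appears in Bojańczyk [5, proof of Theorem 2.1] and in [12].
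- The closest precedent for the overall plan is the characterization of the origin graphs of SSTs by Bojańczyk, Daviaud, Guillon, and Penelle [6]. From it we take the idea of encoding a graph with boundedly many crossings as a word of operations, and testing MSO properties of the graph on that word.
- The automaton in Lemma 1 is an instance of the familiar finite summaries of variables, used for type checking in [10]. The bound in Lemma 2 is a standard splicing argument.

Our contribution is to combine these ideas into a complete proof for infinite strings that assumes no earlier equivalence between transducer models. Section 2 gives the definitions and Section 3 the proof. Appendix A shows that the restriction to copyless updates, left implicit in the statement in [10], is necessary.

## 2 Regular Relations on Infinite Strings

Alphabets are finite, positions are numbered by $\mathbb N=\{0,1,\dots\}$, and $B^\infty=B^*\cup B^\omega$. MSO formulae over an alphabet $A$ are built from $a(x)$, $x<y$, and $x\in X$ using Boolean connectives and quantifiers over positions and sets of positions. An assignment to the free variables is encoded by marking the string, with one extra bit per variable at each position. We use one result without proof.

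**Büchi's theorem [8].** *A set of $\omega$-strings with assignments is definable by an MSO formula if and only if a nondeterministic Büchi automaton accepts exactly their encodings. Both translations are effective.*

### 2.1 MSO Transducers

A *string graph* is a directed graph in which every node has exactly one label, and whose nodes can be listed without repetition as $p_0p_1\cdots$ so that the edges are exactly the pairs $p_i\to p_{i+1}$. The list may be empty, finite, or infinite. We identify the graph with this list, and say that it *spells* its sequence of labels.

**Definition 1.** A nondeterministic MSO transducer ($\omega$-NMSOT) $M$ from $A$ to $B$ consists of a finite set $N$ of copy indices, a tuple $\mathbf X$ of set parameters, and MSO formulae over $A$
$$\mathsf{dom}(\mathbf X),\qquad \phi^n_b(x,\mathbf X),\qquad \psi^{n,m}(x,y,\mathbf X)\qquad(n,m\in N,\ b\in B).$$

An input $w\in A^\omega$ and a value of $\mathbf X$ determine a graph $G_M(w,\mathbf X)$. A pair $(x,n)\in\mathbb N\times N$ has label $b$ when $\phi^n_b(x,\mathbf X)$ holds. The nodes are the pairs that have a label, and $x$ is the *position* of $(x,n)$. There is an edge from node $(x,n)$ to node $(y,m)$ when $\psi^{n,m}(x,y,\mathbf X)$ holds. By adding a conjunct, we may assume that the edge formulae hold only between nodes.

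The relation $[\![M]\!]\subseteq A^\omega\times B^\infty$ contains $(w,w')$ if, for some $\mathbf X$ satisfying $\mathsf{dom}$ in $w$, the graph $G_M(w,\mathbf X)$ is a string graph spelling $w'$.

### 2.2 Nondeterministic Streaming String Transducers

Let $V$ be a finite set of string variables with a distinguished output variable $f$. An *update* is a map $u:V\to(V\cup B)^*$ with two properties:

- it is *copyless*: each variable occurs at most once in all the strings $u(v)$ taken together;
- it *appends to $f$*: the string $u(f)$ begins with $f$.

Executing $u$ performs the assignments $v:=u(v)$ in parallel. If a sequence $\mathbf u=u_0u_1\cdots$ is executed with all variables initially empty, each value of $f$ is a prefix of the next. Their limit is denoted $\mathsf{out}(\mathbf u)\in B^\infty$.

**Definition 2.** A nondeterministic streaming string transducer ($\omega$-NSST) $T$ from $A$ to $B$ has variables $V$, a finite state set $S$, a set of initial states, and a Büchi or Muller acceptance condition. It has finitely many transitions $(s,a,u,s')$, where $s,s'\in S$, $a\in A$, and $u$ is an update.

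A run on $w=a_0a_1\cdots$ is a sequence of transitions $(s_t,a_t,u_t,s_{t+1})$ with $s_0$ initial. It is accepting if the set of states visited infinitely often meets a given set (Büchi) or belongs to a given family (Muller). The relation $[\![T]\!]$ consists of the pairs $(w,\mathsf{out}(u_0u_1\cdots))$ given by accepting runs.

We have allowed finite outputs in both models. Remark 1 derives the version with infinite outputs only.

## 3 Equivalence of $\omega$-NMSOT and $\omega$-NSST

**Theorem 1** ([10, Theorem 1]). *A relation is definable by an $\omega$-NMSOT if and only if it is realized by a copyless $\omega$-NSST. This holds for both Büchi and Muller acceptance, and the translations are effective.*

To compare the models, we let updates produce graphs. Fix a finite set $N$. A *tagged update* is an update in which every occurrence of an output letter carries a tag from $N$, with no tag used twice in the update. Its right-hand sides have total length at most $|V|+|N|$, so the tagged updates form a finite alphabet $U(V,N)$.

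Execute $\mathbf u\in U(V,N)^\omega$ so that a letter $b$ with tag $n$ in $u_t$ writes the *token* $(t,n)$, labeled $b$. A token is written at most once and is never copied. Hence at any time it occurs at most once in all the variables together. The limit of $f$ is thus a list of distinct labeled tokens, that is, a string graph $G(\mathbf u)$ with nodes in $\mathbb N\times N$. It spells $\mathsf{out}(\mathbf u)$.

Lemma 1 says that $G(\mathbf u)$ is definable in $\mathbf u$. Lemma 2 says that every output of an MSO transducer has this form.

**Lemma 1.** *For all finite $V$ and $N$, one can construct MSO formulae $\alpha^n_b(x)$ and $\beta^{n,m}(x,y)$ over $U(V,N)$ such that, in every $\mathbf u\in U(V,N)^\omega$:*

- *$\alpha^n_b(x)$ holds iff $(x,n)$ is a node of $G(\mathbf u)$ with label $b$;*
- *$\beta^{n,m}(x,y)$ holds iff $(x,n)\to(y,m)$ is an edge of $G(\mathbf u)$.*

*Proof.* Write $p\sqsubseteq q$ if $p$ and $q$ are nodes of $G(\mathbf u)$ and $p$ equals or precedes $q$. Fix $n,m\in N$.

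Consider an automaton that reads $\mathbf u$ with positions $x$ and $y$ marked. It executes the updates, but omits every token other than $p=(x,n)$ and $q=(y,m)$. It recognizes these two from the marks and tags, and stores them by the names "$p$" and "$q$". If $p=q$, one token bears both names.

Erasing tokens commutes with concatenation, so the automaton holds the true values of the variables with all other tokens erased. These values have total length at most two, so finitely many states suffice. The automaton moves to an accepting sink as soon as its value of $f$ begins with $p$ and ends with $q$. Since updates only append to $f$, this happens exactly when $p\sqsubseteq q$.

By Büchi's theorem, $(x,n)\sqsubseteq(y,m)$ is MSO-definable, and hence so is its strict version $\sqsubset$. Let $\alpha^n_b(x)$ say that $(x,n)\sqsubseteq(x,n)$ and that $u_x$ contains $b$ with tag $n$. Let $\beta^{n,m}(x,y)$ be
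$$(x,n)\sqsubset(y,m)\ \wedge\ \neg\exists z\bigvee_{l\in N}\big((x,n)\sqsubset(z,l)\wedge(z,l)\sqsubset(y,m)\big).\qquad\square$$

**Lemma 2.** *Given an $\omega$-NMSOT $M$ with copy indices $N$, one can compute a finite set $V$ such that every string graph of the form $G_M(w,\mathbf X)$ equals $G(\mathbf u)$ for some $\mathbf u\in U(V,N)^\omega$.*

*Proof.* Take Büchi automata for the formulae $\psi^{n,m}$, with disjoint state sets and $K$ states in total. Let $V=\{v_0,\dots,v_{K+1}\}$ with $f=v_0$. Fix a string graph $G=G_M(w,\mathbf X)$.

Say that an edge $(x,n)\to(y,m)$ *crosses* $t$ if $x<t\le y$. We claim that at most $K$ edges cross $t$. For each such edge, choose an accepting run witnessing it and record the state after $t$ letters. Suppose two edges record the same state. They then use the same automaton, so they have the form
$$(x,n)\to(y,m)\quad\text{and}\quad(x',n)\to(y',m).$$
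Follow the first run for $t$ letters and the second run thereafter. This gives an accepting run on $(w,\mathbf X)$ with marks $x$ and $y'$, so $(x,n)\to(y',m)$ is also an edge. Successors in $G$ are unique, so $y=y'$. Predecessors are unique, so $x=x'$. The two edges coincide, which proves the claim.

Now delete from $G$ all nodes at positions $\ge t$. The finitely many remaining nodes fall into *pieces*: the longest surviving prefix $P^t_0$ of $G$, which may be empty, and further maximal nonempty segments $P^t_1,\dots,P^t_r$. The last node of each further segment either ends $G$ or is the source of an edge crossing $t$. Thus $r\le K+1$. Put $P^t_i=\varepsilon$ for $r<i\le K+1$.

Restoring the nodes at position $t$ splits no piece. So each $P^{t+1}_j$ is a concatenation of nonempty pieces $P^t_i$ and nodes at position $t$, and each of these is used exactly once over all $j$. Moreover, $P^{t+1}_0$ begins with $P^t_0$, which we list as its first factor even when it is empty. Define $u_t(v_j)$ from this concatenation by replacing each $P^t_i$ with $v_i$, and each node $(t,n)$ with its label tagged $n$. Then $u_t$ is copyless, appends to $f$, and repeats no tag.

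All $P^0_i$ are empty, so by induction $v_i$ holds $P^t_i$ after $u_0,\dots,u_{t-1}$ have been executed. Every finite prefix of $G$ lies within $P^t_0$ once $t$ exceeds the positions of its nodes. The values of $f$ therefore converge to $G$, that is, $G(\mathbf u)=G$. $\square$

*Proof of Theorem 1.* **From machines to logic.** Let $T$ be an $\omega$-NSST with either acceptance condition. Choose $N$ large enough to tag each of its updates, and fix such a tagging.

Take one parameter $X_\delta$ for each transition $\delta$. Let $\mathsf{dom}$ say that these sets partition $\mathbb N$ and describe an accepting run on the input. That is, the first state is initial, the input letters match, consecutive transitions agree on their common state, and the acceptance condition holds. The last requirement is a Boolean combination of the formulae $\forall x\exists y\,(x<y\wedge y\in X_\delta)$.

As node and edge formulae take those of Lemma 1, replacing each letter test $u(z)$ by the disjunction of $z\in X_\delta$ over the transitions $\delta$ with update $u$. If $\mathbf X$ describes a run with updates $\mathbf u$, the resulting graph is $G(\mathbf u)$, which spells $\mathsf{out}(\mathbf u)$. This $\omega$-NMSOT therefore defines $[\![T]\!]$.

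**From logic to machines.** Let $M$ be an $\omega$-NMSOT. Take $V$ from Lemma 2, put $U=U(V,N)$, and take $\alpha,\beta$ from Lemma 1. View a pair $(w,\mathbf u)$ as a string over $A\times U$. The formulae of $M$ read its first component, and $\alpha,\beta$ read its second. Let $\Phi$ be the sentence
$$\exists\mathbf X\Big[\mathsf{dom}(\mathbf X)\wedge\bigwedge_{n,b}\forall x\big(\phi^n_b(x,\mathbf X)\leftrightarrow\alpha^n_b(x)\big)\wedge\bigwedge_{n,m}\forall x\forall y\big(\psi^{n,m}(x,y,\mathbf X)\leftrightarrow\beta^{n,m}(x,y)\big)\Big].$$
It says that $G_M(w,\mathbf X)=G(\mathbf u)$ for some $\mathbf X$ satisfying $\mathsf{dom}$.

Take a Büchi automaton for $\Phi$. Regard each of its transitions on a letter $(a,u)$ as a transition that reads $a$ and executes $u$, ignoring tags. This is a copyless $\omega$-NSST $T$ with
$$[\![T]\!]=\{(w,\mathsf{out}(\mathbf u)):(w,\mathbf u)\models\Phi\}.$$

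If $(w,\mathbf u)\models\Phi$ with witness $\mathbf X$, then $G_M(w,\mathbf X)=G(\mathbf u)$ is a string graph spelling $\mathsf{out}(\mathbf u)$. Hence $[\![T]\!]\subseteq[\![M]\!]$. Conversely, let $\mathbf X$ witness $(w,w')\in[\![M]\!]$. Lemma 2 gives $\mathbf u$ with $G(\mathbf u)=G_M(w,\mathbf X)$. Then $(w,\mathbf u)\models\Phi$ and $\mathsf{out}(\mathbf u)=w'$, so $(w,w')\in[\![T]\!]$.

Finally, a Büchi condition $F$ is equivalent to the Muller condition consisting of all sets that meet $F$. Every step of both translations is effective. $\square$

**Remark 1.** In [10], outputs are taken to be infinite. The translations above preserve the relation exactly, so they also preserve its restriction to $A^\omega\times B^\omega$. To make every accepting run of the constructed machine produce an infinite output, add the conjunct $\forall x\exists y\,\big(x<y\wedge\bigvee_{n,b}\alpha^n_b(y)\big)$ to $\Phi$.

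## 4 Conclusion

The equivalence of $\omega$-NMSOTs and copyless $\omega$-NSSTs follows from Büchi's theorem and two finite-state observations. An automaton can follow two tokens through the variables, and only boundedly many output edges cross any input position. The requirement special to infinite strings, that every piece of output eventually reach $f$, needs no separate mechanism, because it is part of the graph equality expressed by $\Phi$.

The constructed machine may be nondeterministic even when $M$ has no parameters. The argument thus bypasses the deterministic theorem of [4] and does not reprove it. The separate type checking result of [10] is not treated here.

## A Necessity of Copyless Updates

This appendix is not used in the proof of Theorem 1. If copying is allowed, a machine realizes
$$R=\{(a^kb^\omega,\ a^{2^k-1}b^\omega):k\ge0\}.$$
It checks that the input lies in $a^*b^\omega$, executes $v:=vva$ on each $a$, and executes $(f,v):=(fvb,\varepsilon)$ on each $b$.

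Suppose an $\omega$-NMSOT with copy indices $N$ defined $R$. Add to $\Phi$ the condition that every written token is a node: whenever $u_x$ contains a letter $c$ with tag $n$, the formula $\alpha^n_c(x)$ holds. The sequences built in Lemma 2 satisfy this condition. We thus obtain a copyless Büchi machine for $R$, with state set $S$, in which every letter written on an accepting run appears exactly once in the output.

Take an accepting run on $a^kb^\omega$ and keep its first $k$ transitions. Continue by fewer than $|S|$ transitions on $b$ to an accepting state that lies on a cycle of $b$-transitions, and repeat that cycle forever. The new run is accepting, so its output is $a^{2^k-1}b^\omega$. This string has finitely many $a$'s, so the cycle writes none. Each transition writes at most $|N|$ letters, and therefore $2^k-1\le|N|(k+|S|)$. This fails for large $k$, so no $\omega$-NMSOT defines $R$.
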